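# How Far Can Sketch Counters Be Compressed? Tight One-Pass Bounds for Approximate Counting and Heavy Hitter Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to a constant factor, the number of bits needed for the Count Min guarantee in one pass over a worst case stream of $N$ insertions from a sufficiently large universe. If an estimate may be too high by $\varepsilon N$ with probability $\delta$, and too low with probability $\beta$, the answer is $\Theta(\varepsilon^{-1}(\log(1/\delta)+\log\min\{\varepsilon N,\log(1/\beta)\}))$. Here $\delta,\beta\le1/4$, the length $N$ is known, and hash functions are not charged. The lower bound already holds for a filter that only has to accept the items of frequency at least $\varepsilon N$ and reject the items that never appeared. The same proof shows that the Misra–Gries algorithm is optimal even if it only has to output its list of candidates, which answers a question of Wang. The upper bound is attained by a layered sketch with compressed counters and, for constant $\delta$, by a conservative update sketch with the same counters.**

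## I. Introduction

Network monitors, caches and text processing systems all need to know which items are frequent, and they need to know it using little memory. The common tools are the *Count Min Sketch* (CM-Sketch) [9] and its *conservative update* variant (CU-Sketch) [11]. These sketches never underestimate, so they never miss a heavy hitter. Their counters, however, get wider as the stream gets longer. Probabilistic counters [17, 19, 21] are narrower, but they sometimes underestimate.

Einziger and Friedman [10] described the CU-Sketch as a stack of Bloom filters, called the *Layered Counting Sketch* (LCS). They closed with two questions: how little memory suffices for given $\varepsilon$ and $\delta$, and what happens when the counters are compressed. We answer both for worst case streams, up to constant factors.

Our starting point is a single level of their stack. Level $\lceil\varepsilon N\rceil$ accepts every item of frequency at least $\varepsilon N$ and rejects most items that never appeared. We call any structure with this behavior a *threshold filter*. If the frequencies were known in advance, a Bloom filter of $O(\varepsilon^{-1}\log(1/\delta))$ bits would do the job. We show that in one pass, this single level costs as much as the entire counting problem.

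Let $\delta\le1/4$ bound the probability of a false positive, or of an overestimate by $\varepsilon N$. Let $\beta\le1/4$ bound the probability of a false negative, or of any underestimate. Assume $\varepsilon\le1/2$ and $\varepsilon N\ge2$, and put
$$L=\min\{\varepsilon N,\ \log(1/\beta)\}.$$
If the universe has at least $\varepsilon^{-1}\max\{1/\delta,\log L\}$ items, then the optimal memory for both problems is
$$\Theta\big(\varepsilon^{-1}(\log(1/\delta)+\log L)\big)\ \text{bits}$$
(Theorem 6.1). Thus counters can be compressed to about $\log\log(1/\beta)$ bits each, and no data structure can do better. This remains true if it stores no counters at all and accepts a quarter of the absent items.

The lower bound assumes nothing about items whose frequency lies strictly between $0$ and $\varepsilon N$. Its proof therefore also covers algorithms that only output a list of candidate heavy hitters (Theorem 6.2). Wang [22] left this case open even for deterministic algorithms.

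Section II reviews related work and Section III gives the definitions. Section IV contains the main lower bound argument, and Section V analyzes compressed counters. The theorems are derived in Section VI, and Section VII discusses their limits.

## II. Related Work

The error of conservative updates was studied in [4, 6, 10, 12], under various assumptions on the stream. These works measure memory in counters rather than in bits. Pitel and Fouquier [19] combined conservative updates with logarithmic counters and evaluated the result experimentally. Ben Basat et al. [3] reduced the counter width by sampling, with additive error guarantees.

The closest lower bound is due to Wang [22]. He proved that deterministic algorithms need $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ bits to estimate frequencies. Following [2], he labels each memory state with the range of counts that can reach it. He notes that this labeling does not work for randomized algorithms, and that his heavy hitter bound needs the output to include frequency estimates. Our budgets (Section IV-B) are a probabilistic relative of these labels.

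Indyk, Narayanan and Woodruff [13] studied randomized sketches that never underestimate. Their streaming bounds leave a logarithmic gap, and for error $\varepsilon N$ their lower bound is $\Omega(1/\varepsilon)$ bits.

A doubly logarithmic dependence on the failure probability is known for counters with multiplicative error [18] (see [1] for many counters) and for comparison based quantile sketches [14]. The lower bound of [14] fixes coins that work for all inputs at once. Here, that method would need both failure probabilities to be exponentially small in $1/\varepsilon$. We allow constant $\delta$ and any $\beta$.

Two ingredients of our lower bound have precedents. Splitting the information in one memory state among earlier time intervals appears in [7]. Sequences that fluctuate slightly at every time scale appear in selective prediction [20].

Our upper bound mostly assembles known ideas. It runs Space-Saving [15], a close relative of Misra–Gries [16], on fingerprints. Bhattacharyya, Dey and Woodruff [5] already used hashed identifiers, as well as counters whose sampling rate grows with their value.

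## III. Preliminaries

Logarithms are base 2. Throughout, $0<\varepsilon\le1/2$, $0<\delta\le1/4$, $0\le\beta\le1/4$ and $\varepsilon N\ge2$, so that $L\ge2$. We write $H$ for entropy, $H_2$ for binary entropy and $I(\cdot\,;\cdot)$ for mutual information. We also put
$$s=\lfloor1/(2\varepsilon)\rfloor\ \ge\ 1/(4\varepsilon).$$

### A. Sketches

A stream consists of $N$ items from a universe of size $U$. The frequency of item $z$ is $f(z)$. We call $z$ *heavy* if $f(z)\ge\varepsilon N$ and *absent* if $f(z)=0$.

An $S$-bit sketch is in one of $2^S$ states after each arrival. It has free access to the parameters, to its position in the stream, and to an unlimited random seed that is independent of the stream. Updates and queries may use arbitrary computation. Our upper bounds use less: pairwise independent hash functions and fresh coin tosses.

### B. Estimators and Threshold Filters

**Definition** An *estimator* returns values $\hat f(z)$ such that, for every stream and every $z$,
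$$\Pr[\hat f(z)<f(z)]\le\beta,\qquad \Pr[\hat f(z)\ge f(z)+\varepsilon N]\le\delta .$$

**Definition** A *safe detector* reports a set of items at the end of the stream. For every stream, each heavy item must be reported with probability at least $1-\beta$. A *threshold filter* is a safe detector that reports each absent item with probability at most $\delta$.

An estimator yields a threshold filter by reporting $z$ when $\hat f(z)\ge\varepsilon N$.

### C. Conservative Updates

A CU-Sketch has several rows of counters and hashes each item to one counter per row. A query returns the minimum of the item's counters. An arrival increments those of its counters that attain this minimum. Level $\ell$ of the LCS is the Bloom filter whose set bits are the counters of value at least $\ell$.

### D. The Cost of Identifiers

The following is a form of the classical bound for approximate membership [8].

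**Lemma 3.1:** Take $s$ disjoint groups of equally many items, and one dummy item. Choose a uniform item from each group, repeat each chosen item $\lceil\varepsilon N\rceil$ times, and pad the stream with the dummy. Suppose a safe detector reports, in expectation, at most a fraction $\zeta\le1/2$ of the items in the groups. Then $S=\Omega(\varepsilon^{-1}\log(1/\zeta))$.

*Proof* Let $J_i$ be the choice in group $i$, and let $\zeta_i$ be the expected reported fraction of that group. Consider the event that $J_i$ is reported. Under the joint law of $J_i$ and the pair (seed, final state), it has probability $p_i\ge3/4$. Under the product of the two laws it has probability $\zeta_i$. Their mutual information is therefore at least the binary divergence $d(p_i\|\zeta_i)$.

The choices and the seed are independent, so these informations sum to at most $S$. By convexity, $S\ge s\,d(3/4\|\zeta)$. Finally, $d(3/4\|\zeta)\ge\max\{d(3/4\|1/2),\ \frac34\log(1/\zeta)-1\}$. ∎

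## IV. Analyzing a Single Level

To leave an item unreported, a safe detector must be nearly certain that the item is not heavy. We turn this certainty into a *budget*, which decreases whenever the item arrives. We then let the arrivals depend on random signs at many time scales. A budget that ignores these signs is used up too quickly. A budget that follows them reveals many of them at the same moment, and so the state must be large.

### A. The Hard Stream

Let $P\ge7$ and $r$ be integers with $2^P\le r^2$. For $p=1,\dots,P$ put
$$r_p=\lceil r/p^2\rceil,\qquad D_p=40\,p\,r_p^2,\qquad R_p=10^8p^5,\qquad M=\prod_{p=1}^{P}R_p^{D_p}.$$
Since $r\ge2^{p/2}\ge p^2/5$, we have $r_p\le6r/p^2$. Hence $r^2\le\log M\le C_1r^2$ for an absolute constant $C_1$.

From now on, $r$ is the largest integer with $4\cdot2^{2C_1r^2}\le L$. We assume in this section that $L\ge L_0$, a large absolute constant. Then $r$ and $M$ are large, $r^2=\Theta(\log L)$, and
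$$M\le\varepsilon N,\qquad \beta\le2^{-4M^2}.\tag{1}$$
The parameter $P$ remains free, subject to $7\le P\le\log r^2$.

**Blocks.** The stream has $M$ rounds, which are the leaves of a tree of intervals called *blocks*. The top $D_P$ generations of the tree form *phase* $P$, the next $D_{P-1}$ form phase $P-1$, and so on down to phase 1. A block of phase $p$ is cut into $R_p$ equal consecutive children. All children except the first and the last are *middle* children.

**Signs.** There are
$$k=2^{P-7}s$$
rows. Each row $i$ and non-leaf block $B$ have an independent uniform sign $\sigma_{i,B}\in\{-1,1\}$. The sign is *live* during the middle children of $B$, and it is *born* in the first round in which it is live.

Fix a row $i$, a round $t$ and a phase $p$. Start a walk at height $r_p$ and go through the $D_p$ blocks of phase $p$ that contain $t$, from the largest to the smallest. At block $B$, add $\sigma_{i,B}$ to the height if this sign is live at $t$. The walk stops moving once it reaches $0$ or $2r_p$. The pair $(i,t)$ *passes* the phase if the walk ends at $2r_p$.

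Set $x_{i,t}=1$ if $(i,t)$ passes all phases, and $x_{i,t}=0$ otherwise. For fixed $(i,t)$, the phases are independent, and by symmetry each is passed with probability at most $1/2$. Thus $\Pr[x_{i,t}=1]\le2^{-P}$.

**Items.** The rows are assigned distinct *row items* $z_1,\dots,z_k$. These may be random, independently of the signs and the seed. There is also a dummy item.

In round $t$, if at most $s$ rows have $x_{i,t}=1$, we *write* their items and fill up to $s$ symbols with the dummy. Otherwise we write $s$ dummies. Each written symbol is repeated $q=\lfloor N/(sM)\rfloor$ times. After the last round we pad the stream to length $N$ with the dummy.

By (1), $N/(sM)\ge2$, so $q\ge\frac23N/(sM)$. An item written in at least $3M/4$ rounds therefore has frequency at least $N/(2s)$, and is heavy.

**Definition** Let $\mathcal F_t$ be the $\sigma$-algebra generated by the seed, the row items and the signs born in rounds up to $t$. Let $Z_t$ be the collection of signs that are live at $t$.

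Each sign is live on an interval. Hence the entries $x_{i,t'}$ with $t'>t$ are determined by $Z_t$ and by signs that are independent of $\mathcal F_t$.

### B. Budgets

Fix an $S$-bit safe detector and run it on the hard stream.

**Lemma 4.1: Budget lemma:** There are $\mathcal F_t$-measurable integers $W_i(t)$, for $0\le t\le M$, with the following properties. Write $u_{i,t}=W_i(t-1)-W_i(t)$ and $W(t)=(W_1(t),\dots,W_k(t))$.

(a) Always $u_{i,t}\ge0$, and $u_{i,t}\ge1$ if $z_i$ is written in round $t$.

(b) $\Pr[\sum_tu_{i,t}<3M/4]\ge\Pr[z_i\text{ is unreported}]-1/M$.

(c) $H(W(t)\mid\mathcal F_0,Z_t)\le S'$, where $S'=S+4k(\log M)/M$.

*Proof* Fix $i$. For $y\in\{0,1\}^M$ and $0\le n\le M$, consider the run in which row $i$ of the matrix $x$ is replaced by $y$. Let $E(y,n)$ be the event that in this run, $z_i$ is written in at least $n$ rounds and is not reported. Put $\gamma=2^{-2M}$, and call $(y,n)$ *$t$-plausible* if
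$$\Pr[E(y,n)\mid\mathcal F_t]\ge\gamma^{M-t}.$$

We consider two kinds of bad events.

- A pair is $t$-plausible but not $(t-1)$-plausible. By Markov's inequality conditioned on $\mathcal F_{t-1}$, this has probability at most $\gamma$.
- A pair with $n\ge3M/4$ is $0$-plausible. The modified stream is independent of the seed, so safety gives $\Pr[E(y,n)]\le\beta$. By Markov's inequality and (1), this bad event has probability at most $\beta\gamma^{-M}\le\gamma$.

Call row $i$ *good* if no bad event occurs. This fails with probability at most $2^M(M+1)^2\gamma\le1/M$.

Let $n(t)$ be the number of rounds up to $t$ in which $z_i$ is written in the actual run. Consider the $t$-plausible pairs $(y,n)$ such that $n\ge n(t)$ and $y$ agrees with the actual row in the first $t$ rounds. Let $V_i(t)$ be the largest value of $n-n(t)$ among them, or $-t$ if there is no such pair. Then $-t\le V_i(t)\le M-t$.

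Equivalently, we look for the largest $v\ge0$ such that some continuation of row $i$ has conditional probability at least $\gamma^{M-t}$ of writing $z_i$ in at least $v$ more rounds and leaving it unreported. These conditional probabilities depend only on $\mathcal F_0$, on $Z_t$ and on the state after round $t$. The same is therefore true of $V_i(t)$.

For a good row,
$$V_i(t-1)\ge V_i(t)+n(t)-n(t-1).\tag{2}$$
Indeed, a pair attaining $V_i(t)$ is also eligible at time $t-1$. If there is no eligible pair at time $t$, then $V_i(t-1)\ge-(t-1)=V_i(t)+1$.

Now define $W_i(0)=V_i(0)$ and
$$W_i(t)=\min\{V_i(t),\ W_i(t-1)-n(t)+n(t-1)\}.$$
This gives (a). By (2), $W_i=V_i$ for a good row. A good row has $V_i(0)<3M/4$, and $V_i(M)=0$ whenever $z_i$ is unreported. This gives (b).

By induction, $W_i(t)$ is one of the $M+1$ integers in $[-t,M-t]$. It differs from $V_i(t)$ with probability at most $1/M$. Fano's inequality gives $H(W_i(t)\mid V_i(t))\le4(\log M)/M$. Given $\mathcal F_0$ and $Z_t$, the $S$-bit state determines all the $V_i(t)$, and (c) follows. ∎

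### C. Information About Expired Signs

For a block $B$, let $a(B)$ be the last round of its first child. Let $\mathcal B_t$ be the set of blocks whose last child contains $t$. For $B\in\mathcal B_t$ put
$$m_{i,B,t}=\mathbb E[\sigma_{i,B}\mid\mathcal F_{a(B)},Z_t,W(t)].$$

**Lemma 4.2:** For every $t$, $\ \sum_{B\in\mathcal B_t}\sum_{i=1}^k\mathbb E\,m_{i,B,t}^2\le2S'$.

*Proof* List $\mathcal B_t$ as $B^1\supset B^2\supset\cdots$, and let $\mathcal G_l$ be generated by $\mathcal F_{a(B^l)}$ and $Z_t$. The $k$ signs of $B^l$ are born after $a(B^l)$ and are not live at $t$. They are therefore uniform and independent given $\mathcal G_l$. They are also $\mathcal G_{l+1}$-measurable, since $B^{l+1}$ lies in the last child of $B^l$. Thus
$$\sum_iI(\sigma_{i,B^l};W(t)\mid\mathcal G_l)\le H(W(t)\mid\mathcal G_l)-H(W(t)\mid\mathcal G_{l+1}),$$
where the last term is omitted for the smallest block. The right sides telescope to at most $S'$ by Lemma 4.1(c). Each term on the left equals $\mathbb E[1-H_2((1+m)/2)]$ for the corresponding $m$. By Pinsker's inequality, this is at least $\mathbb E\,m^2/2$. ∎

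### D. Budgets Fluctuate Little at Most Scales

This subsection is deterministic. Fix a row and its nonnegative sequence $u_t=u_{i,t}$.

**Definition** For an interval $I$ of rounds, let
$$h(I)=\max\Big\{0,\ 1-\frac1{|I|}\sum_{t\in I}u_t\Big\},\qquad \Phi(I)=h(I)+h(I)^2 .$$
For a partition of a block $B$ into intervals $I$, with weights $w_I=|I|/|B|$, the *gain* is $\sum_Iw_I\Phi(I)-\Phi(B)$. Empty parts are ignored.

Both $h$ and $h^2$ are convex functions of the average of $u$, with values in $[0,1]$. Refining a partition therefore cannot decrease $\sum w_Ih(I)$ or $\sum w_Ih(I)^2$. In particular, gains lie in $[0,2]$ and grow under refinement. Also,
$$\sum_Iw_I\big(h(I)-h(B)\big)^2\le\sum_Iw_Ih(I)^2-h(B)^2\le\text{gain}.\tag{3}$$

For $t\in B$, let $g(B,t)$ be the gain of cutting $B$ into its children and making one more cut just after round $t$.

Let $C_1,\dots,C_R$ be the children of $B$, and let $t\in C_R$. Let $I$ be the interval from the start of $C_2$ through $t$. Define
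$$Q(B)=\frac1R\sum_{c=2}^{R-1}\big(h(C_c)-h(C_1)\big),\qquad \tilde Q(B,t)=w_I\big(h(I)-h(C_1)\big).$$
The first quantity measures how the budget reacts while the sign of $B$ is live. The second can be computed from $\mathcal F_{a(B)}$ and $W(t)$ alone.

**Lemma 4.3:** With $g=g(B,t)$, we have $|Q-\tilde Q|\le g+2\sqrt{g/R}$ and $\tilde Q^2\le4Rg$.

*Proof* Let $I'=I\cap C_R$, so that $w_{I'}\le1/R$. Then
$$Q-\tilde Q=\Big[\frac1R\sum_{c=2}^{R-1}h(C_c)+w_{I'}h(I')-w_Ih(I)\Big]+w_{I'}\big(h(C_1)-h(I')\big).$$
The partition defining $g$ refines the partition of $B$ into $C_1$, $I$ and the remainder. The bracket is the increase of the weighted sum of $h$ under this refinement, so it lies in $[0,g]$. Applying (3) to the two partitions gives
$$|h(C_1)-h(B)|\le\sqrt{Rg},\qquad w_{I'}|h(I')-h(B)|\le\sqrt{g/R},\qquad w_I|h(I)-h(B)|\le\sqrt g .$$
Both claims follow from the triangle inequality. ∎

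**Lemma 4.4:** Let $B_0$ be a block of the top generation of phase $p$, and let $\tau$ be uniform in $B_0$. Let $B_j$ be the descendant of $B_0$, $j$ generations down, that contains $\tau$. Let $\Lambda_j$ be the event that $B_{j+1}$ is the last child of $B_j$. Then
$$\sum_{j<D_p}\mathbb E[g(B_j,\tau)\mid\Lambda_j]\le8 .$$

*Proof* Write $D=D_p$ and $R=R_p$. Let $G_j$ be the gain of cutting $B_j$ into its children. Let $J_j$ be the gain of cutting $B_j$ once, just after $\tau$. Then
$$J_j\le g(B_j,\tau)=G_j+J_{j+1}/R .$$
The $G_j$ telescope in expectation: $\sum_{j<D}\mathbb EG_j=\mathbb E\Phi(B_D)-\Phi(B_0)\le2$. Since $J_D\le2$, the sum $\Sigma=\sum_{j\le D}\mathbb EJ_j$ satisfies $\Sigma\le4+\Sigma/R$. Hence $\Sigma\le6$.

The event $\Lambda_j$ has probability $1/R$ and is independent of $B_j$. Therefore $\mathbb E[g(B_j,\tau)\mid\Lambda_j]\le\mathbb EG_j+\mathbb EJ_{j+1}$. Summing over $j$ completes the proof. ∎

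### E. The Cost of Leaving Items Unreported

Now choose the row $i$ and the round $\tau$ uniformly, independently of everything else. The quantities $h,g,Q,\tilde Q$ refer to row $i$.

**Definition** For $0\le p\le P$, let $A_p$ be the indicator that $(i,\tau)$ passes phases $P,\dots,p+1$. Let $B^{(p)}$ be the largest block of phase $p$ containing $\tau$, with $B^{(0)}=\{\tau\}$. Put
$$\Psi_p=2^{P-p}\,\mathbb E\big[A_p\,h(B^{(p)})\big].$$

**Lemma 4.5: One phase lemma:** For $1\le p\le P$,
$$\Psi_p-\Psi_{p-1}\le2^{1-10p}+\frac8{r_p}+6\sqrt{\frac{40p}{R_p}}+\frac{8R_p}{r_p}\sqrt{\frac{2^{P-p}S'}{k}} .$$

*Proof* Write $A=A_p$, $D=D_p$, $R=R_p$ and $\alpha=\mathbb EA\le2^{p-P}$. Define $B_j$ and $\Lambda_j$ as in Lemma 4.4, starting from $B_0=B^{(p)}$. Let $Y_j$ be the height of the walk of phase $p$ after $j$ generations. Let $\chi_j$ be the indicator of $0<Y_j<2r_p$, and let $\sigma_j=\sigma_{i,B_j}$.

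*Step 1: telescoping.* Condition on the seed, the row items, the signs, $i$ and $B_j$. Then $A$ and $Y_j\ge0$ are fixed and $B_{j+1}$ is a uniform child. By convexity,
$$\mathbb E[AY_jh(B_{j+1})]\ge\mathbb E[AY_jh(B_j)].$$
The increment $Y_{j+1}-Y_j$ equals $\chi_j\sigma_j$ when $B_{j+1}$ is a middle child, and is zero otherwise. For fixed $i$ and $B_j$, the variables $A$, $\chi_j$ and $h(C_1)$ are $\mathcal F_{a(B_j)}$-measurable, while $\sigma_j$ is born later. So $\mathbb E[A\chi_j\sigma_jh(C_1)]=0$, and we get
$$\mathbb E[AY_{j+1}h(B_{j+1})]-\mathbb E[AY_jh(B_j)]\ \ge\ \kappa_j,\qquad\text{where }\kappa_j=\mathbb E[A\chi_j\sigma_jQ(B_j)].$$

Given $B_0$ and $A$, the walk is a lazy symmetric walk that moves with probability at least $1/2$. From any height, its expected absorption time is at most $2r_p^2$. It thus survives $4r_p^2$ steps with probability at most $1/2$, and all $D$ steps with probability at most $2^{-10p}$. Consequently,
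$$\mathbb E[AY_Dh(B_D)]\le2r_p\Big(\mathbb E[A_{p-1}h(B^{(p-1)})]+\alpha2^{-10p}\Big).$$
Since $Y_0=r_p$, summing over $j$ gives
$$\Psi_p-\Psi_{p-1}\le2^{1-10p}+\frac{2^{P-p}}{r_p}\sum_{j<D}|\kappa_j|.\tag{4}$$

*Step 2: replacing $Q$ by $\tilde Q$.* The variable inside $\kappa_j$ depends on $\tau$ only through $B_j$, so we may condition on $\Lambda_j$. Write $g_j=g(B_j,\tau)$ and $\tilde Q_j=\tilde Q(B_j,\tau)$. Since $A$ depends on $\tau$ only through $B_0$, Lemma 4.4 gives
$$\sum_j\mathbb E[Ag_j\mid\Lambda_j]\le8\alpha .$$
By Lemma 4.3 and the Cauchy–Schwarz inequality,
$$\sum_j|\kappa_j|\le8\alpha+6\alpha\sqrt{D/R}+\sum_j\big|\mathbb E[A\chi_j\sigma_j\tilde Q_j\mid\Lambda_j]\big| .\tag{5}$$

*Step 3: information.* Fix $i$ and a round $\tau$ for which $\Lambda_j$ holds. The product $A\chi_j\tilde Q_j$ is determined by $\mathcal F_{a(B_j)}$ and $W(\tau)$. We may therefore replace $\sigma_j$ in (5) by $m_j=m_{i,B_j,\tau}$. Lemma 4.2 and $\Pr[\Lambda_j]=1/R$ give
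$$\sum_j\mathbb E[m_j^2\mid\Lambda_j]\le2RS'/k .$$
Lemma 4.3 gives $\sum_j\mathbb E[A\tilde Q_j^2\mid\Lambda_j]\le32R\alpha$. By Cauchy–Schwarz, the last sum in (5) is at most $8R\sqrt{\alpha S'/k}$.

Substituting in (4), with $\alpha\le2^{p-P}$ and $D=40pr_p^2$, proves the lemma. ∎

**Lemma 4.6:** Let $L\ge L_0$ and $7\le P\le\log r^2$. Suppose a safe detector leaves at least $k/4$ row items of the hard stream unreported in expectation. Then $S\ge c\,\varepsilon^{-1}\log L$, where $c>0$ is an absolute constant.

*Proof* The block $B^{(P)}$ contains all rounds, and $A_P=1$. By Lemma 4.1(b),
$$\Psi_P\ge\tfrac14\big(\tfrac14-\tfrac1M\big)\ge0.05 .$$

Next, $A_0=x_{i,\tau}$. By Lemma 4.1(a), $A_0h(\{\tau\})$ vanishes unless $x_{i,\tau}=1$ and at least $s$ other rows have a one in round $\tau$. For fixed $\tau$ the rows are independent. Markov's inequality then gives
$$\Psi_0\le2^P\cdot2^{-P}\cdot k2^{-P}/s=2^{-7}<0.008 .$$

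Now sum Lemma 4.5 over $p$.

- The first terms add up to less than $0.002$.
- The second terms add up to at most $8P^3/r\le64(\log r)^3/r$, which is below $0.005$ when $L_0$ is large.
- The third terms add up to at most $6\sqrt{40}\cdot10^{-4}\sum_pp^{-2}<0.007$.

Using $2^P/k=128/s$ in the fourth terms, we obtain
$$0.025\le8\cdot10^8\Big(\sum_{p\ge1}p^72^{-p/2}\Big)\sqrt{\frac{128\,S'}{s\,r^2}} .$$
The series converges, so $S'\ge c'sr^2$ for an absolute constant $c'>0$. Finally, $k\le sr^2$, so $S'-S\le4sr^2(\log M)/M$. This is at most $c'sr^2/2$ when $L_0$ is large. Since $sr^2=\Theta(\varepsilon^{-1}\log L)$, the lemma follows. ∎

## V. Analyzing Compressed Counters

### A. Weighted Levels

In the layered view, compressing the counters means giving each level a weight. Put $\eta=\min\{\beta,\delta/4\}$ and
$$\lambda=\max\Big\{1,\frac{\varepsilon N}{16\ln(e/\eta)}\Big\},\qquad \Delta_\ell=\max\{1,\lambda\ell^{-2/3}\},\qquad b_\ell=\Delta_1+\dots+\Delta_\ell .$$
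When $\beta=0$ we take $\lambda=1$. Level $\ell$ has *weight* $\Delta_\ell$ and *value* $b_\ell$, with $b_0=0$.

Each arrival makes one *attempt* to enter some level $\ell$, chosen from the current state. The attempt succeeds with probability $1/\Delta_\ell$. Let $X$ be the total weight of the successful attempts.

**Lemma 5.1:** (a) $\Pr[X>2N]\le\eta$.

(b) Suppose that some attempts are marked, each before its coin is tossed, and that the successful marked attempts always enter distinct levels. Let $n$ be the number of marked attempts and $X'$ the total weight of the successful ones. Then each of the events $X'-n>\varepsilon N/8$ and $n-X'>\varepsilon N/8$ has probability at most $\eta$.

*Proof* If $\lambda=1$, every attempt succeeds with weight 1 and there is nothing to prove. Assume $\lambda>1$.

Each attempt adds a weight in $[0,\lambda]$ with conditional mean 1. Hence $\mathbb Ee^{X/\lambda}\le e^{(e-1)N/\lambda}$, and $\Pr[X>2N]\le e^{-N/(4\lambda)}\le\eta$.

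For (b), let $\theta=\pm1/(2\lambda)$. Consider an attempt of weight $\Delta>1$ with success indicator $\xi$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E\exp\big(\theta(\Delta\xi-1)-\theta^2\Delta^2\xi\big)\le e^{-\theta}(1+\theta)\le1 .$$
The product of these exponentials over the marked attempts of weight above 1 is thus a supermartingale. Attempts of weight 1 do not affect $X'-n$. The successful levels are distinct, so $\sum\theta^2\Delta^2\xi\le\frac14\sum_\ell\ell^{-4/3}\le1$. Hence $\mathbb Ee^{\theta(X'-n)}\le e$, and each tail is at most $e^{1-\varepsilon N/(16\lambda)}=\eta$. ∎

**Lemma 5.2:** A sequence of $n\ge1/\varepsilon$ levels whose values sum to at most $2N$ can be stored in $O(n(\log L+\log\log(1/\delta)))$ bits.

*Proof* We have $b_\ell\ge\lambda\ell^{1/3}$. A standard prefix code therefore stores $\ell$ in $O(\log(2+b_\ell/\lambda))$ bits. By concavity, the total is $O(n\log(2+2\varepsilon N/\lambda))$. Finally, $\varepsilon N/\lambda=\min\{\varepsilon N,16\ln(e/\eta)\}=O(L+\log(1/\delta))$. ∎

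Each sketch below gives up if a sequence of levels that it must store has total value above $2N$. It then answers $N$ to all queries, which is never an underestimate. We analyze the sketches without this rule, and check that it can be triggered only when $X>2N$.

### B. The Compressed CU-Sketch

Use $\lceil\log(2/\delta)\rceil$ independently hashed rows of $\lceil4/\varepsilon\rceil$ counters. Each counter stores a level. Let $\ell$ be the minimum of the counters of $z$. An arrival of $z$ attempts to enter level $\ell+1$, and on success increments its minimal counters. A query returns $b_\ell+\varepsilon N/8$.

**Lemma 5.3:** This is an estimator that uses $O(\varepsilon^{-1}\log(1/\delta)(\log L+\log\log(1/\delta)))$ bits.

*Proof* The values in each row sum to at most $X$, so Lemma 5.2 gives the memory bound.

Mark the arrivals of $z$. Their successes enter distinct levels, none above the final minimum $\ell$. So $b_\ell\ge X'$, and Lemma 5.1 bounds the probability of an underestimate by $\eta\le\beta$.

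By Markov's inequality, with probability at least $1-\delta/2$ some counter of $z$ is hit by fewer than $\varepsilon N/2$ arrivals of other items. Fix the hash functions and such a counter, and mark the attempts that would increment it. Its value is $X'$, which is less than $f(z)+5\varepsilon N/8$ except with probability $\eta$. Including the event $X>2N$, the probability of an overestimate by $\varepsilon N$ is at most $\delta/2+2\eta\le\delta$. ∎

### C. A Layered Sketch of Fingerprints

To make the two logarithmic terms add rather than multiply, we replace each Bloom filter of the LCS by a set of fingerprints. Items are hashed to $F=\lceil4/(\varepsilon\delta)\rceil$ fingerprints. A level is full once $K=\lceil8/\varepsilon\rceil$ fingerprints have entered it, and a full level accepts everything. We store the number $\varphi$ of full levels, and the top level of each fingerprint that lies above them. Let $\ell(v)$ be the stored level of $v$, or $\varphi$ if $v$ is not stored.

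**Algorithm 1** Operations of the layered fingerprint sketch

```
function ADD(item z)
    v ← fingerprint(z);  j ← ℓ(v) + 1
    with probability 1/Δ_j:
        store v with level j
        if K fingerprints are stored then
            φ ← φ + 1
            delete the fingerprints of level φ
function ESTIMATE(item z)
    return b_{ℓ(fingerprint(z))} + εN/8
```

**Lemma 5.4:** Algorithm 1 is an estimator that uses $O(\varepsilon^{-1}(\log(1/\delta)+\log L))$ bits.

*Proof* A fingerprint that brings the number of stored ones to $K$ is deleted at once, so fewer than $K$ remain after every update. Every step preserves the identity
$$X=Kb_\varphi+\sum_{v\text{ stored}}(b_{\ell(v)}-b_\varphi).$$
Hence $b_\varphi\le X/K$, and the values of $\varphi$ and of the stored levels sum to at most $X$. Lemma 5.2 covers these levels, padded with zeros to length $K$. The set of fingerprints takes $O(K\log(eF/K))=O(K\log(1/\delta))$ bits.

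Let $v$ be the fingerprint of $z$, and mark the $n\ge f(z)$ arrivals with fingerprint $v$. Each level up to $\ell(v)$ was gained either by one marked success or by an increase of $\varphi$. Thus
$$X'\le b_{\ell(v)}\le X'+b_\varphi .$$
The left inequality and Lemma 5.1 bound the probability of an underestimate by $\beta$.

With probability at least $1-\delta/2-2\eta$, we have $n<f(z)+\varepsilon N/2$, $X'\le n+\varepsilon N/8$ and $X\le2N$. Then $b_\varphi\le\varepsilon N/4$, and the estimate is less than $f(z)+\varepsilon N$. ∎

## VI. Results

### A. The Optimal Memory

**Theorem 6.1:** Let $0<\varepsilon\le1/2$, $0<\delta\le1/4$, $0\le\beta\le1/4$ and $\varepsilon N\ge2$. Let $L=\min\{\varepsilon N,\log(1/\beta)\}$, and assume $U\ge\varepsilon^{-1}\max\{1/\delta,\log L\}$. In the model of Section III-A, the smallest estimator and the smallest threshold filter both use
$$\Theta\big(\varepsilon^{-1}(\log(1/\delta)+\log L)\big)$$
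bits. For constant $\delta$, the compressed CU-Sketch attains this bound.

*Proof* The upper bounds are Lemmas 5.3 and 5.4. It remains to prove the lower bound for a threshold filter.

Apply Lemma 3.1 with groups of size $\lceil1/\delta\rceil$ and $\zeta=2\delta$. This uses at most $1/(\varepsilon\delta)$ items and gives $S=\Omega(\varepsilon^{-1}\log(1/\delta))$. If $L<L_0$ we are done.

Otherwise take $P=\lfloor\log r^2\rfloor$. Then $k=\Theta(\varepsilon^{-1}\log L)$ and $2k+1\le\varepsilon^{-1}\log L\le U$. Form $k$ disjoint pairs of items, and let $z_i$ be an independent uniform member of pair $i$. Run the filter on the hard stream.

If at least $k/4$ row items are unreported in expectation, Lemma 4.6 gives $S=\Omega(\varepsilon^{-1}\log L)$.

If not, then $z_i$ is reported with probability at least $3/4$ on average over $i$. The other member of its pair is absent, so it is reported with probability at most $1/4$. Guess that $z_i$ is the reported member of the pair, and toss a coin if both or neither are reported. The average success probability is at least $\frac12+\frac12(\frac34-\frac14)=\frac34$. By Fano's inequality and concavity of $H_2$, we get $S\ge(1-H_2(1/4))k=\Omega(\varepsilon^{-1}\log L)$. ∎

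Some condition on the universe is necessary for filters, since a bitmap of the items seen so far is a threshold filter with $U$ bits.

### B. Candidate Lists and Ranks

The next two bounds need only a universe of size $O(1/\varepsilon)$.

**Theorem 6.2:** Let $K\ge2$ be an integer, $N\ge2K$, $U\ge4K$ and $0\le\beta\le1/4$. Suppose a one pass algorithm outputs at most $K$ items, and each item of frequency at least $N/K$ is among them with probability at least $1-\beta$. Then it uses
$$\Omega\big(K\log(U/K)+K\log\min\{N/K,\log(1/\beta)\}\big)\ \text{bits}.$$

*Proof* The algorithm is a safe detector for $\varepsilon=1/K$, and $s=\lfloor K/2\rfloor\ge K/3$. Groups of size $\lfloor(U-1)/s\rfloor$ cover at least $U/2$ items. Lemma 3.1 with $\zeta=2K/U$ gives the first term, which also covers the second when $L<L_0$.

Otherwise take $P=9$, so that $4K/3\le k=4s\le2K$. At least $k-K\ge k/4$ row items are missing from every output. Lemma 4.6 gives the second term. ∎

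For $\beta=0$ this matches the $O(K\log(U/K)+K\log(N/K))$ bits of Misra–Gries [16]. It settles the case left open in [22, footnote 3].

**Corollary 6.3:** Let $L\ge L_0$ and $U\ge1/\varepsilon$. Suppose a sketch answers each rank query with error less than $\varepsilon N/8$, except with probability $\beta/2$. Then it uses $\Omega(\varepsilon^{-1}\log L)$ bits, whether or not it is comparison based.

*Proof* Estimate each frequency as a difference of two ranks, and report the item if the estimate exceeds $3\varepsilon N/4$. This is a safe detector. Take $P=7$. Then $\mathbb Ef(z_i)\le qM/128\le\varepsilon N/32$, so $f(z_i)\le\varepsilon N/2$ with probability at least $15/16$. In that case $z_i$ is unreported with probability at least $3/4$. Lemma 4.6 applies. ∎

### C. Order of Items

The analysis in [10] assumes i.i.d. arrivals. Our hard stream is far from i.i.d., and the following simple construction shows that this is necessary.

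**Proposition 6.4:** There is a sketch of $O(\varepsilon^{-1}\log(\varepsilon^{-1}\log N))$ bits that never underestimates on any stream. On i.i.d. streams from any distribution, it has error less than $\varepsilon N$ with probability at least $3/4$ for each item.

*Proof* Hash the items to $\lceil32/\varepsilon\rceil$ cells, and let $n=\lceil32\varepsilon^{-2}\ln(16N)\rceil$. If $n>\varepsilon N/8$, exact cell counts fit in the stated memory and suffice. Otherwise cut the stream into batches of length $n$. Each cell stores its count in the current batch and its largest count in any batch. The estimate is $\lceil N/n\rceil$ times the latter, so it is never too low.

Let $\mu$ be the probability of the queried item. With probability at least $7/8$, its cell has probability at most $\mu+\varepsilon/4$. Given this, Hoeffding's inequality shows that with probability at least $7/8$, all batch counts of the cell are at most $(\mu+3\varepsilon/8)n$ and the item appears at least $(\mu-\varepsilon/8)N$ times. The error is then at most $\varepsilon N/2+n<\varepsilon N$. ∎

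For fixed $\varepsilon$, $\delta=1/4$ and no underestimates, accuracy on i.i.d. streams thus costs $O(\log\log N)$ bits, while accuracy on all streams costs $\Theta(\log N)$.

## VII. Discussion

The two kinds of error have different prices. For each of the $1/\varepsilon$ possible heavy items, overestimates cost $\Theta(\log(1/\delta))$ bits. Underestimates cost $\Theta(\log\log(1/\beta))$ bits, until exact counting becomes cheaper. A single level of the layered sketch already pays both prices. For constant $\delta$, conservative updates with suitably compressed counters are optimal up to a constant factor.

The results are asymptotic. The constant in our lower bound is far too small to guide a concrete configuration. The upper bounds use variable length codes, and we have not analyzed their update time. We leave open the leading constants, the cost with several passes, and whether the CU-Sketch itself can be compressed to the optimal size when $\delta$ is small.
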